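\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\HTTE}{\text{\rm H-TTE}}
\newcommand{\avg}[2]{\langle #1\rangle_{#2}}

\title{Optimal Estimation of Causal Effects on Humans\\
with Weak or Uncalibrated Type Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider experiments in which $N$ humans and AI agents of hidden type
interact on a hidden network. Overman, Shirani and Bayati estimate the
effect on humans from a state evolution for subpopulation means. Their
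method needs exact probabilities $Q_i$ of being human that vary across
units. We show that neither exactness nor variation is necessary. We prove
a state evolution for the cross-time cumulants of a subpopulation $S$, with
error $|S|^{-1/2}$, under second-moment conditions on the noise. Its
first-order case corrects the earlier recursion. The resulting estimator is
minimax rate optimal for essentially any prior knowledge about the share of
humans and the quality of the scores. With exact probabilities, uniformly
consistent estimation is possible if and only if
$\sum_i(Q_i-1/2)^2\to\infty$. For informative scores with calibration error
$\eta$, the optimal rate is $N^{-1/2}+\eta^{2/3}N^{-1/6}$. With no scores
and only a known human majority, it is $N^{-1/8}$. In the last two settings
the rate improves to $N^{-1/2}$ when the types differ by a fixed amount.
\end{abstract}

\section{Introduction}

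Online platforms increasingly host AI agents that pass as human users. An
experiment on such a platform treats both kinds of account, and its effects
travel between them along channels that are rarely recorded. The platform
usually cares about the effect on its human users, which can be far from
the average over all accounts.

\citet{OSB} formalize this problem in the causal message passing (CMP)
framework. Each unit carries a known probability $Q_i$ of being human.
Their main theorem, the experimental state evolution (ESE), describes the
limits of subpopulation means. They compare subpopulations with different
average $Q_i$ and extrapolate to $Q_i=1$ to estimate the total treatment
effect on humans (H-TTE).

This asks a great deal of the scores $Q_i$. They must vary across units,
which becomes harder as agents imitate humans more closely. They must also
be calibrated, which is difficult to check without labels. For methods
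based on means, both requirements are real: constant scores leave nothing
to compare, and a calibration error $\eta$ can cause a bias of order $\eta$
at every sample size \citep{Kur}.

In this work, we show that the same outcome model contains much more
information. A unit keeps its type throughout the experiment, so its
outcomes in different rounds are dependent. The fixed network also creates
dependence, but its contribution is Gaussian and drops out of higher
cumulants. Theorem~\ref{thm:ese} makes this precise by extending the ESE
from means to cross-time cumulants, with a finite-population error bound.
It also corrects the recursion for means, which fails when humans and
agents receive different amounts of interference (Remark~\ref{rem:fix}).

We then fit five families of cumulants. The analyst supplies a set $\Pi$ of
possible values for two numbers: the share of humans, and the covariance
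between type and standardized score. Theorem~\ref{thm:minimax} bounds the
error of our estimator by an explicit modulus of continuity of $\Pi$, and
gives a lower bound of the same form for all estimators.
Theorem~\ref{thm:rates} shows that the bounds match, and evaluates them,
for calibrated scores, nearly calibrated scores, scores known only to point
in the right direction, and no scores.

Taken together, these results determine how much must be known about the
population to estimate the H-TTE. Among calibrated priors with both types
present, only the point mass at $1/2$ rules out consistency. A fixed
calibration error slows the worst-case rate but leaves no asymptotic bias.

\section{Related Literature}

\paragraph{Network Interference and Message Passing}
CMP is due to \citet{SB}. \citet{SLOXB} add subpopulations and a
non-asymptotic analysis, and \citet{BLOSX} use higher moments of outcomes
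as features for predicting population effects. Our model, estimand and
counterfactual recursion come from \citet{OSB}, the closest earlier work.
Lemma~\ref{lem:rep} uses the Gaussian conditioning method of \citet{Bol}
and \citet{BM}, in the finite-sample form found in \citet{LW} and
\citet{Ree}.

\paragraph{Effects in Latent Groups}
Without interference, \citet{Kur} identifies a latent group effect from
calibrated scores, and shows that in a model restricting only conditional
means, identification fails when the scores do not vary. \citet{LKC} unmix
latent class effects under a rank condition on correctly specified
posteriors. We avoid these conditions by using the joint law of several
rounds. Identification of a latent class from repeated measurements,
proxies or higher moments is an established idea
\citep{HZ,Mah,CHL,MSU}. These works concern independent units.

\paragraph{Moment Methods for Mixtures}
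Fitting a mixture by moments goes back to \citet{Pea}. \citet{FGMP} use the
third cumulant to label two Gaussian components with known unequal weights,
and note that equal weights make this impossible. \citet{MH} obtain rates
for known weights, and \citet{HP} for general pairs of Gaussians. For the
unlabeled mixing distribution of two Gaussians with a common variance,
\citet{WY} obtain the optimal rates $N^{-1/6}$ and $N^{-1/8}$, for known
and unknown variance. These exponents reappear below. What is new here is
the reduction from an interacting system with unknown noise laws, and the
sharp dependence of the rate on the information carried by the scores. The
description of minimax rates by a modulus of continuity follows \citet{DL}.

\section{Problem Outline}

There are $N$ units and rounds $t=0,\dots,T$. We observe outcomes $Y_t^i$
and, for $t\ge1$, independent treatments
$W_t^i\sim\mathrm{Bernoulli}(\pi_t)$, where $\pi_t\in[0,1]$ is known. The
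hidden types $U_i\sim\mathrm{Bernoulli}(P_i)$ are independent, with $U_i=1$
for a human. In subscripts we identify $1$ with $H$ and $0$ with $A$.

We also observe scores $Q_i\in[0,1]$ and treat them as fixed. They are
\emph{calibrated} if $P_i=Q_i$ for all $i$, which we do not assume. Let
$\bar Q$ and $v$ be their empirical mean and variance. Put
$z_i=(Q_i-\bar Q)/\sqrt v$, or $z_i=0$ if $v=0$. The unknown $P_i$ matter
through the \emph{human share} and the \emph{score strength},
\[
 q=\frac1N\sum_i P_i,\qquad \rho=\frac1N\sum_i z_iP_i .
\]
Calibration gives $(q,\rho)=(\bar Q,\sqrt v)$.

\subsection{Total Treatment Effect on Humans}

Let $Y^i_t(\mathbf 1)$ and $Y^i_t(\mathbf 0)$ be the outcomes when every
unit, or no unit, is treated in all rounds. With $N_H=\sum_iU_i$, define
\[
 \HTTE_t=\frac1{N_H}\sum_{i:U_i=1}
 \big(Y_t^i(\mathbf 1)-Y_t^i(\mathbf 0)\big),
\]
and set it to zero if $N_H=0$. \citet{OSB} use the expectation of this
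quantity given the types. Theorem~\ref{thm:ese}(c) covers both versions.

\subsection{Outcome Dynamics}

For $t=1,\dots,T$, outcomes follow
\begin{equation}\label{eq:model}
 Y_t^i=\delta_{U_i}+\tau_{U_i}W_t^i+(\mathsf A_tg_t)^i+e_t^i,
 \qquad
 g_t^i=\alpha W_t^i+\beta Y_{t-1}^i+\gamma W_t^iY_{t-1}^i .
\end{equation}
The unobserved $N\times N$ matrix $\mathsf A_t$ is the sum of the fixed and
time-varying interference weights. All coefficients and noise laws are
unknown.

\section{Main Theory}

Fix a constant $B\ge4$. The first assumption is the interference model of
\citet{OSB}, written in centered form.

\begin{assumption}[Interference]\label{as:int}
We have
\[
 \mathsf A_t^{ij}=\frac{\mu_{U_i}+M^{ij}_{U_i,t}}{N}
 +\frac{\sigma G^{ij}+\sigma_tG_t^{ij}}{\sqrt N}.
\]
The matrices $G,G_1,\dots,G_T$ are independent, with independent standard
Gaussian entries. Each of the matrices $M_{H,t},M_{A,t}$ has independent
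centered entries of variance at most $B$. The latter matrices may depend on
one another.
\end{assumption}

The second assumption is weaker than its counterpart in that paper, since
the laws of the shocks and initial outcomes may depend on the unit and its
type.

\begin{assumption}[Regularity]\label{as:reg}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item The vectors $(U_i,Y_0^i,e_1^i,\dots,e_T^i)$ are independent across
$i$, and $\E(Y_0^i)^2\le B$. Given $U_i$, the shocks $e^i_1,\dots,e^i_T$
are independent and centered, with variances at most $B$.
\item These vectors, the treatments, the Gaussian matrices and the matrices
$M_{u,t}$ form four independent families.
\item All of $\delta_u,\tau_u,\mu_u,\alpha,\beta,\gamma,\sigma,\sigma_t$
lie in $[-B,B]$.
\end{enumerate}
\end{assumption}

Constants $c,C>0$ depend only on $(B,T)$. We write $V=O_P(r)$ if for each
$p>0$ there are $C_p,N_p$, depending only on $(p,B,T)$, such that
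$\PP(|V|>C_pr)\le p$ for $N\ge N_p$. All such bounds are therefore uniform
over models and scores.

Define
\[
 f(w,\pi,\nu)=(1,w,\pi,\nu,\pi\nu)^\top,\qquad
 \theta_u=(\delta_u,\tau_u,\alpha\mu_u,\beta\mu_u,\gamma\mu_u)^\top,
\]
and $\theta(q)=q\theta_H+(1-q)\theta_A$. The population state is
\begin{equation}\label{eq:nu}
 \nu_0=\frac1N\sum_i\E Y_0^i,\qquad
 \nu_t=\theta(q)^\top f(\pi_t,\pi_t,\nu_{t-1}).
\end{equation}
Let $\nu^1_t$ and $\nu^0_t$ solve \eqref{eq:nu} for $\pi\equiv1$ and
$\pi\equiv0$, and put
\[
 \psi_t=\theta_H^\top\big[f(1,1,\nu^1_{t-1})-f(0,0,\nu^0_{t-1})\big].
\]
A \emph{cell} is a pair $j=(t,w)$ with $t\ge1$ and $\PP(W_t^i=w)>0$. A
\emph{pattern} $J$ is a set of cells from distinct rounds. The \emph{type
gap} in a cell, and its product over a pattern, are
\[
 d_{t,w}=(\theta_H-\theta_A)^\top f(w,\pi_t,\nu_{t-1}),\qquad
 d_J=\prod_{j\in J}d_j .
\]
Let $S_J$ be the set of units with $W_t^i=w$ for all $(t,w)\in J$, and let
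$Y_J$ list the outcomes in the rounds of $J$.

For a set $S$ of units, $\avg{\cdot}{S}$ denotes the average over $S$. The
empirical joint cumulant is the sum over partitions $\mathcal P$ of
$\{1,\dots,k\}$
\begin{equation}\label{eq:cum}
 \kappa_S(V_1,\dots,V_k)=\sum_{\mathcal P}(-1)^{|\mathcal P|-1}
 (|\mathcal P|-1)!\prod_{E\in\mathcal P}
 \Big\langle\prod_{l\in E}V_l\Big\rangle_S .
\end{equation}
Put $q^S=\avg{P}{S}$ and $\rho^S=\kappa_S(z,P)$. Finally, write the
$(k+1)$-st cumulant of $\mathrm{Bernoulli}(q)$ as $q(1-q)\chi_k(q)$. Each
$\chi_k$ is a polynomial, and
\[
 \chi_1(q)=1,\qquad \chi_2(q)=1-2q,\qquad \chi_3(q)=1-6q(1-q).
\]

\begin{theorem}[State Evolution for Means and Cumulants]\label{thm:ese}
Let Assumptions~\ref{as:int} and~\ref{as:reg} hold, and let $S$ be
determined by the scores and treatments. Parts (a) and (b) refer to the
event $S\neq\emptyset$.
\begin{enumerate}[label=(\alph*)]
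\item For $1\le t\le T$,
\[
 \avg{Y_t}{S}=\frac1{|S|}\sum_{i\in S}
 \theta(P_i)^\top f(W_t^i,\pi_t,\nu_{t-1})+O_P(|S|^{-1/2}).
\]
\item If $J$ is a pattern of size $k$ and $S\subseteq S_J$, then
\begin{align*}
 \kappa_S(z,Y_J)&=\rho^S\chi_k(q^S)\,d_J
 +O_P\big(\avg{z^2}{S}^{1/2}|S|^{-1/2}\big),&&k\ge1,\\
 \kappa_S(Y_J)&=q^S(1-q^S)\chi_{k-1}(q^S)\,d_J+O_P(|S|^{-1/2}),&&k\ge3.
\end{align*}
\item If $q\ge1/B$, then $\HTTE_t=\psi_t+O_P(N^{-1/2})$. If also the
entries of the matrices $M_{u,t}$ have $2T$-th moments at most $B$, then
$\E|\HTTE_t-\psi_t|\le CN^{-1/2}$, and the same bound holds for
$\E[\HTTE_t\mid U]$.
\end{enumerate}
\end{theorem}

In view of (c), we take $\psi_t$ as the target of estimation.

\begin{remark}[Correction to the recursion for means]\label{rem:fix}
Part (a) differs from Theorem~1 of \citet{OSB} in two places. The direct
effect involves $\avg{PW_t}{S}$, which need not equal $q^S\avg{W_t}{S}$.
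More importantly, interference is multiplied by $\mu_Hq^S+\mu_A(1-q^S)$,
whereas that theorem has $\mu_Hq+\mu_A(1-q)$.

To see the difference, take $\alpha=\mu_H=1$, and set all other
coefficients, the matrices $M_{u,t}$, the shocks and $Y_0$ to zero. Then
$Y_t^i=U_i\avg{W_t}{[N]}$. Subpopulation means tend to $q^S\pi_t$ rather
than $q\pi_t$, and the H-TTE is $1$. Let the scores be calibrated and equal
to $1/4$ or $3/4$ equally often, and let $\pi=(0.2,0.2,0.5,0.5)$. In each
score stratum choose two subpopulations, with exposure paths $\pi_t+0.1$
and $\pi_t-0.1$. The design assumption of that paper holds. Its limiting
regression gives coefficient $1/2$ to $\pi_t$ and
$0.15^2/(0.15^2+0.1^2)=9/13$ to $(q^S-\frac12)\avg{W_t}{S}$. Its estimator
therefore tends to $\frac12+\frac9{26}=\frac{11}{13}\ne1$.
\end{remark}

\section{Estimation Algorithm}

The analyst's knowledge is a compact set
\[
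 \Pi\subseteq\Omega:=[1/B,\,1-1/B]\times[-1/2,\,1/2]
\]
that contains $(q,\rho)$. Let $\mathcal D$ be the compact set of vectors
$d$, indexed by cells, such that $\|d\|_\infty\le B$ and
$|d_j|\ge\|d\|_\infty/B$ for five cells from distinct rounds.
Algorithm~\ref{alg} matches cumulants over $\Pi\times\mathcal D$, recovers
the mean human outcome in each cell, and runs the state evolution under
both counterfactuals. Its optimization has at most $2T+2$ variables,
whatever the value of $N$.

\begin{algorithm}[t]
\caption{Estimating the H-TTE from cumulants}\label{alg}
\begin{algorithmic}[1]
\Require Outcomes, treatments, scores, design $(\pi_t)$, sets
$\Pi$ and $\mathcal D$
\Statex \textbf{Step I. Summaries} (return $0$ if a required $S_J$ is empty)
\State $\hat\nu_t\gets\avg{Y_t}{[N]}$ for $0\le t\le T$;\quad
$\bar Y_{j}\gets\avg{Y_t}{S_{\{j\}}}$ for each cell $j=(t,w)$
\State $\hat X\gets$ the matrix with one row
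$f(w,\pi_t,\hat\nu_{t-1})^\top$ for each cell
\State $\hat K\gets$ the list of all $\kappa_{S_J}(z,Y_J)$,
$|J|\in\{1,2,3\}$, and all $\kappa_{S_J}(Y_J)$, $|J|\in\{3,4\}$
\Statex \textbf{Step II. Type gaps and coefficients}
\State Let $K(q,\rho,d)$ list the corresponding values
$\rho\chi_{|J|}(q)d_J$ and $q(1-q)\chi_{|J|-1}(q)d_J$
\State $(\hat q,\hat\rho,\hat d)\gets$ the lexicographically first
minimizer of $\|\hat K-K(\cdot)\|_\infty$ over $\Pi\times\mathcal D$
\State $\hat\theta\gets\hat X^+\bar Y$;\quad
$\hat\theta_H\gets\hat X^+\big(\bar Y+(1-\hat q)\hat d\big)$, where
$\hat X^+$ is the pseudoinverse
\Statex \textbf{Step III. Counterfactuals}
\State For $w\in\{0,1\}$: $\hat\nu_0^w\gets\hat\nu_0$, and
$\hat\nu_t^w\gets\hat\theta^\top f(w,w,\hat\nu^w_{t-1})$ for $t=1,\dots,T$
\State \Return $\hat\psi_t=\hat\theta_H^\top
[f(1,1,\hat\nu^1_{t-1})-f(0,0,\hat\nu^0_{t-1})]$ for $t=1,\dots,T$
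\end{algorithmic}
\end{algorithm}

\subsection{Insight: why five cumulants suffice}

In a cell with gap $a$, the human mean exceeds the overall mean by
$h=(1-q)a$. Put
\begin{equation}\label{eq:sxy}
 s=\rho a,\qquad x=(1-2q)a,\qquad y=q(1-q)a^2 .
\end{equation}
Then $a^2=x^2+4y$ and $h=(x+a)/2$. Comparing means across scores reveals
only $s$, which determines $h$ when $q$ and $\rho\neq0$ are known. The five
cumulants in Step~I carry the information in
\[
 L(q,\rho,a)=(s,\ sx,\ sy,\ xy,\ y^2).
\]
This vector determines $x$ and $|a|$ with no prior knowledge. The set $\Pi$
is needed only to fix the sign of $a$, although a smaller $\Pi$ also makes
the inversion more stable. We measure stability by
\[
 \omega_\Pi(\epsilon)=\sup\big\{|(1-q)a-(1-q')a'|:
 \|L(q,\rho,a)-L(q',\rho',a')\|_\infty\le\epsilon\big\},
\]
where $(q,\rho),(q',\rho')$ range over $\Pi$ and $a,a'$ over $[-1,1]$.

\subsection{Consistency and Optimality}

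\begin{assumption}[Identifiability]\label{as:id}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Each cell has probability at least $1/B$. The matrix $X$ with one row
$f(w,\pi_t,\nu_{t-1})^\top$ for each cell has fifth singular value at least
$1/B$.
\item The vector of type gaps belongs to $\mathcal D$.
\end{enumerate}
\end{assumption}

\begin{remark}\label{rem:id}
Condition (i) is a quantitative form of the rank condition of \citet{OSB},
with the intercept included. The intercept is needed: their condition
allows $T=3$, when the four columns $1,\pi_t,\nu_{t-1},\pi_t\nu_{t-1}$
cannot be independent.

Condition (ii) allows arbitrarily small gaps, but not gaps concentrated on
fewer than five rounds. For large enough $B$, it holds if $\mu_H=\mu_A$ and
five rounds have $0<\pi_t<1$. It also holds if
$\alpha\pi_t+\beta\nu_{t-1}+\gamma\pi_t\nu_{t-1}$ takes six distinct values
on such rounds. For calibrated scores with $v>0$, it can be dropped:
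setting $\hat q=\bar Q$ and $\hat d_j=\kappa_{S_{\{j\}}}(z,Y_t)/\sqrt v$
for $j=(t,w)$ gives error $O_P((Nv)^{-1/2})$, by Steps 1 and 3 of
Appendix~\ref{app:upper}.
\end{remark}

Fix $N$, the scores and the design. Let $\mathcal M(\Pi)$ be the class of
models that satisfy Assumptions~\ref{as:int}--\ref{as:id} with
$(q,\rho)\in\Pi$. Let $\Pi^*$ consist of the pairs in $\Pi$ that are
realized by $P_i=q+\rho z_i$. This means that $q+\rho z_i\in[0,1]$ for all
$i$, and that $\rho=0$ if $v=0$.

Call the design \emph{rich} if $\pi_t>0$ in at least five rounds and the
vectors $f(w,\pi_t,\pi_{t-1})$, over all cells and with $\pi_0=0$, span
$\R^5$. Almost every design with $T\ge5$ is rich. So is the three-phase
design in the simulations of \citet{OSB}.

\begin{theorem}[Optimality of Algorithm~\ref{alg}]\label{thm:minimax}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Uniformly over $\mathcal M(\Pi)$,
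\[
 \max_{t\le T}|\hat\psi_t-\psi_t|=O_P\big(\omega_\Pi(N^{-1/2})\big).
\]
\item Suppose that $\Pi$ is contained in one of the sets $\{\rho\ge1/B\}$,
$\{q\ge1/2+1/B\}$, $\{q\le1/2-1/B\}$. Over the models in $\mathcal M(\Pi)$
with $\|d\|_\infty\ge1/B$, the error is $O_P(N^{-1/2})$.
\item For each rich design there is $B_0$ such that the following holds for
$B\ge B_0$. If $\Pi^*\ne\emptyset$, then for each $1\le t\le T$ and every
estimator $\tilde\psi$,
\[
 \sup_{\mathcal M(\Pi)}
 \PP\big(|\tilde\psi-\psi_t|\ge c\,\omega_{\Pi^*}(N^{-1/2})\big)\ge\tfrac14 .
\]
\end{enumerate}
\end{theorem}

Thus Algorithm~\ref{alg} is rate optimal whenever $\Pi=\Pi^*$, and more
generally whenever the two moduli are comparable.

\section{Examples}

We evaluate the rate under four kinds of prior knowledge. All sets below
are intersected with $\Omega$, and $1/0=\infty$. In the first two cases we
assume $\bar Q\in[1/B,1-1/B]$.

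\begin{theorem}[Minimax Rates]\label{thm:rates}
In each case below, $\omega_\Pi(N^{-1/2})$ and $\omega_{\Pi^*}(N^{-1/2})$
lie between $cr_N$ and $Cr_N$. Hence $r_N$ is the minimax rate for a rich
design and $B\ge B_0$.
\begin{enumerate}[label=(\roman*)]
\item \textbf{Calibrated scores.} For $\Pi=\{(\bar Q,\sqrt v)\}$ and
$b=|\bar Q-1/2|$,
\[
 r_N=\min\{1,\ (Nv)^{-1/2},\ (Nb^2)^{-1/6}\}.
\]
\item \textbf{Nearly calibrated scores.} Let $v\ge1/B$, and let $\Pi$ be
the disc of radius $\eta\le\sqrt v/2$ around $(\bar Q,\sqrt v)$. Then
\[
 r_N=N^{-1/2}+\eta^{2/3}N^{-1/6}.
\]
\item \textbf{Positively associated scores.} Let $v>0$ and
$\Pi=\{\rho\ge\rho_0\}$, where $0<\rho_0\le1/(4\max_i|z_i|)$. Then
\[
 r_N=\min\Big\{1,\ (N\rho_0^2)^{-1/2}
 +\min\big\{N^{-1/8},(N\rho_0^2)^{-1/6}\big\}\Big\}.
\]
\item \textbf{A human majority and no scores.} Let $v=0$ and
$\Pi=\{q\ge1/2+b,\ \rho=0\}$, where $0<b\le1/8$. Then
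\[
 r_N=\min\{1,\ N^{-1/8}+(Nb^2)^{-1/6}\}.
\]
\end{enumerate}
\end{theorem}

By Bessel's inequality, case (ii) covers every model with
$N^{-1}\sum_i(P_i-Q_i)^2\le\eta^2$. Its lower bound uses only such models.
Case (iii) needs no calibration, and it gives consistency as soon as
$\rho_0\gg N^{-1/2}$. Since $\sum_i(Q_i-1/2)^2=Nv+Nb^2$, case (i) gives an
exact threshold in the setting of \citet{OSB}.

\begin{corollary}[Consistency Threshold]
Fix a rich design and $B\ge B_0$. Consider a sequence of populations with
calibrated scores and $\bar Q\in[1/B,1-1/B]$. Under
Assumptions~\ref{as:int}--\ref{as:id}, a uniformly consistent estimator of
the H-TTE exists if and only if
\[
 \sum_{i=1}^N(Q_i-1/2)^2\to\infty .
\]
When this holds, Algorithm~\ref{alg} is such an estimator.
\end{corollary}

\section{Conclusion}

Cross-time cumulants separate persistent differences between types from
Gaussian interference and transient noise. Effects on humans can therefore
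be estimated with scores that are weak, miscalibrated or absent, and we
have found the optimal rate in each case. The gain comes from using more of
the model than means do. It relies on two internally homogeneous types,
Gaussian interference, and shocks that are independent across rounds.
Non-Gaussian persistent variation within a type would also enter the
cumulants. Our results are theoretical, and we have not studied the
constants or the performance in small populations.

\appendix
\section{Proofs}

An unmarked norm is the Euclidean norm of a vector or the operator norm of
a matrix.

\subsection{Proof of Theorem~\ref{thm:ese}}

We start with a representation of individual outcomes. Its remainder is
bounded in norm without any normalization by $N$.

\begin{lemma}\label{lem:rep}
Let $N\ge T$. There are independent standard Gaussian vectors
$\xi^1,\dots,\xi^N\in\R^{2T}$, independent of $(U,Y_0,e,W)$, such that
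\[
 Y_t^i=\theta_{U_i}^\top f(W_t^i,\pi_t,\nu_{t-1})
 +\ell_t^\top\xi^i+e_t^i+r_t^i ,
\]
where the random vectors $\ell_t$ and $r_t$ satisfy $\E\|\ell_t\|^2\le C$
and $\|r_t\|=O_P(1)$.
\end{lemma}

\begin{proof}
A tilde marks the system \eqref{eq:model} with all $M_{u,t}$ set to zero.

\emph{Step 1: Norms.} We have
\[
 \|\tilde{\mathsf A}_t\|\le
 \Lambda_0:=B+BN^{-1/2}\Big(\|G\|+\sum_l\|G_l\|\Big).
\]
The standard bound $\PP(\|G\|>2\sqrt N+u)\le e^{-u^2/2}$ shows that each
moment of $\Lambda_0$ is bounded uniformly in $N$. Iterating
\eqref{eq:model} gives
\[
 \|\tilde Y_t\|+\|\tilde g_t\|\le
 C\Lambda_0^T\Big(\sqrt N+\|Y_0\|+\sum_l\|e_l\|\Big).
\]
The two factors are independent, so
$\E\|\tilde Y_t\|^2+\E\|\tilde g_t\|^2\le CN$.

\emph{Step 2: Gaussian conditioning.} Let $\mathcal F_0$ be generated by
$(U,Y_0,e,W)$. Suppose that $\tilde g_t$ is $\mathcal F_{t-1}$-measurable.
Choose $\mathcal F_{t-1}$-measurable unit vectors $u_t,u_t'$ such that
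\[
 u_t\perp u_1,\dots,u_{t-1},\qquad
 \tilde g_t\in\mathrm{span}(u_1,\dots,u_t),\qquad
 \tilde g_t=\|\tilde g_t\|u_t'.
\]
Form $\mathcal F_t$ by adjoining $Gu_t$ and $G_tu_t'$. Then $\tilde Y_t$
and $\tilde g_{t+1}$ are $\mathcal F_t$-measurable.

We claim that, given $\mathcal F_{t-1}$, the restriction of $G$ to
$\{u_1,\dots,u_{t-1}\}^\perp$ and the matrices $G_t,\dots,G_T$ are
independent and standard Gaussian. This holds for $t=1$. If it holds for
$t$, then by rotation invariance $Gu_t$, $G_tu'_t$, the restriction of $G$
to $\{u_1,\dots,u_t\}^\perp$, and $G_{t+1},\dots,G_T$ are conditionally
independent and standard Gaussian. This gives the claim for $t+1$.

Hence the $2T$ vectors $Gu_t,G_tu_t'$ are independent standard Gaussians,
independent of $\mathcal F_0$. Let $\xi^i$ collect their $i$-th
coordinates. With $\tilde m_t=\avg{\tilde g_t}{[N]}$, expanding
$\tilde g_t$ gives
\begin{equation}\label{eq:exact}
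 \tilde Y_t^i=\delta_{U_i}+\tau_{U_i}W_t^i+\mu_{U_i}\tilde m_t
 +\ell_t^\top\xi^i+e_t^i,\qquad
 \|\ell_t\|^2=(\sigma^2+\sigma_t^2)\frac{\|\tilde g_t\|^2}{N}.
\end{equation}
The vector $\ell_t$ may depend on the $\xi^i$. We only use its norm.

\emph{Step 3: Means.} Put $\tilde\nu_t=\avg{\tilde Y_t}{[N]}$ and
$m_t=\alpha\pi_t+(\beta+\gamma\pi_t)\nu_{t-1}$. Then
\[
 \tilde m_t-m_t=(\beta+\gamma\pi_t)(\tilde\nu_{t-1}-\nu_{t-1})
 +\frac1N\sum_i(W_t^i-\pi_t)(\alpha+\gamma\tilde Y^i_{t-1}).
\]
Since $W_t$ is independent of $\tilde Y_{t-1}$, the last term has second
moment at most $C/N$. Next average \eqref{eq:exact} over $i$. The variables
$\delta_{U_i}+\tau_{U_i}W^i_t+\mu_{U_i}m_t+e^i_t$ are independent with
bounded variances, and their average has mean $\nu_t$. By Cauchy--Schwarz,
$\E|\ell_t^\top\avg{\xi}{[N]}|\le CN^{-1/2}$. Therefore
\[
 \E|\tilde\nu_t-\nu_t|\le CN^{-1/2}+B\,\E|\tilde m_t-m_t|.
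\]
As $\E|\tilde\nu_0-\nu_0|\le CN^{-1/2}$, induction gives
\begin{equation}\label{eq:m}
 \E|\tilde m_t-m_t|\le CN^{-1/2}.
\end{equation}

\emph{Step 4: Heterogeneous means.} Let $M_t$ have entries
$M^{ij}_{U_i,t}$, and put $D_t=Y_t-\tilde Y_t$. Then $D_0=0$ and
\[
 D_t=\mathsf A_t(g_t-\tilde g_t)+M_t\tilde g_t/N,\qquad
 \|g_t-\tilde g_t\|\le2B\|D_{t-1}\|.
\]
The matrices $M_{H,t},M_{A,t}$ are independent of $\tilde g_t$, so
$\E\|M_t\tilde g_t/N\|^2\le2B\,\E\|\tilde g_t\|^2/N\le C$. Also
$\|\mathsf A_t\|\le\Lambda:=\Lambda_0+\sum_{u,l}\|M_{u,l}\|_F/N$ and
$\E\Lambda^2\le C$. Thus
\begin{equation}\label{eq:D}
 \|D_t\|\le C\Lambda^T\sum_l\|M_l\tilde g_l/N\|=O_P(1).
\end{equation}
Take $r_t^i=\mu_{U_i}(\tilde m_t-m_t)+D_t^i$, and use \eqref{eq:m} and
\eqref{eq:D}.
\end{proof}

\paragraph{Part (a).}
Put $n=|S|$ and average Lemma~\ref{lem:rep} over $S$. Given $W$, the set
$S$ is fixed and the triples $(U_i,e^i,\xi^i)$ are independent. By
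Chebyshev's inequality, the averages of
$\theta_{U_i}^\top f(W^i_t,\pi_t,\nu_{t-1})$, of $e^i_t$ and of $\xi^i$ are
within $O_P(n^{-1/2})$ of their conditional means. Finally,
$\|\ell_t\|=O_P(1)$ and $|\avg{r_t}{S}|\le n^{-1/2}\|r_t\|$.

\paragraph{Part (b).}
By homogeneity, rescale $z$ so that $\avg{z^2}{S}=1$, unless it vanishes on
$S$, in which case the first formula is trivial. For $i\in S$ and
$(t,w)\in J$,
\[
 Y_t^i=\theta_A^\top f(w,\pi_t,\nu_{t-1})+d_{t,w}U_i
 +\ell_t^\top\xi^i+e_t^i+r_t^i .
\]
Empirical cumulants of order at least two are multilinear and ignore
constants. We can therefore expand each cumulant into a bounded number of
cumulants of the variables $z,U,\xi_l,e_t,r_t$, with coefficients of size
$O_P(1)$. Since the rounds of $J$ are distinct, $z$ and each $e_t$ appear
at most once in each term.

Let $V$ be a product of some of the arguments of one term, none of them a
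remainder. Given $W$, the $V^i$ are independent. Because no shock is
repeated, Assumption~\ref{as:reg}(i) gives $\E[\avg{V^2}{S}\mid W]\le C$.
Hence
\[
 \avg{V}{S}=\E[\avg{V}{S}\mid W]+O_P(n^{-1/2}),
\]
and the conditional mean is bounded. For $p\ge1$, Cauchy--Schwarz gives
\[
 |\avg{Vr_{t_1}\cdots r_{t_p}}{S}|\le
 n^{-1/2}\avg{V^2}{S}^{1/2}\|r_{t_1}\|\cdots\|r_{t_p}\|=O_P(n^{-1/2}).
\]
By \eqref{eq:cum}, every term containing a remainder is $O_P(n^{-1/2})$.
Every other term is within $O_P(n^{-1/2})$ of the corresponding cumulant of
the law of $(z_I,U_I,\xi^I,e^I)$ given $W$, where $I$ is an independent
uniform draw from $S$.

We evaluate these cumulants. If one argument is a shock, every partition
has a block containing that shock exactly once. That block has mean zero,
so the cumulant vanishes. Among the remaining terms, those that mix $\xi^I$
with $(z_I,U_I)$ vanish by independence. Those involving only $\xi^I$ have
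order at least three and vanish because $\xi^I$ is Gaussian.

What remains is $d_J$ times the cumulant of $k$ copies of $U_I$, with or
without $z_I$. Since $U_I\sim\mathrm{Bernoulli}(q^S)$, the second formula
follows. For the first, we may replace $z_I$ by
\[
 \E[z_I\mid U_I]=\avg{z}{S}+\frac{\rho^S}{q^S(1-q^S)}(U_I-q^S),
\]
which gives $\rho^S\chi_k(q^S)$. If $q^S\in\{0,1\}$, both this value and
the cumulant are zero.

\paragraph{Part (c).}
Chebyshev's inequality gives $\PP(N_H<N/(2B))\le C/N$, and so
$\E[N_H^{-1};N_H\ge1]\le C/N$. Apply Lemma~\ref{lem:rep} with $\pi\equiv1$
and with $\pi\equiv0$, and average over the set $H$ of humans. The leading
terms differ by $\psi_t$. On $\{N_H\geq1\}$, the error in each scenario is
at most
\[
 \|\ell_t\|\,\|\avg{\xi}{H}\|+|\avg{e_t}{H}|+B|\tilde m_t-m_t|
 +N_H^{-1/2}\|D_t\|.
\]
The first three terms have expectation at most $CN^{-1/2}$, and the last is
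$O_P(N^{-1/2})$. Under the additional moment condition, Jensen's inequality
gives $\E\Lambda^{2T}\le C$. Since $\Lambda$ is independent of $N_H$,
Cauchy--Schwarz and \eqref{eq:D} then bound the expectation of the last
term by $CN^{-1/2}$. The event $N_H=0$ contributes at most $C/N$. The claim
about $\E[\HTTE_t\mid U]$ follows from Jensen's inequality. \qed

\subsection{Two Algebraic Lemmas}

We observe products of gaps only over distinct rounds. The first lemma
shows that these control all products.

\begin{lemma}\label{lem:complete}
Let $1\le k\le4$, $d,d'\in\mathcal D$ and $\lambda,\lambda'\in\R$. Suppose
that $|\lambda d_J-\lambda'd'_J|\le\epsilon$ for every pattern of size $k$.
Then
\[
 |\lambda(u^\top d)^k-\lambda'(u^\top d')^k|\le C\epsilon
 \qquad\text{whenever }\|u\|_1\le1 .
\]
\end{lemma}

\begin{proof}
Absorb norms into $\lambda,\lambda'$, so that
$\|d\|_\infty=\|d'\|_\infty=1$. A zero vector is replaced by the all-ones
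vector with coefficient zero. By symmetry assume
$|\lambda|\ge|\lambda'|$. The claim is immediate if
$|\lambda|\le2B^k\epsilon$. Otherwise divide by $\lambda$, which reduces us
to $\lambda=1$, $|\lambda'|\le1$ and $\epsilon\le B^{-k}/2$.

Choose $k+1$ cells from distinct rounds with $|d_j|\ge1/B$, and call them
anchors. Any set $J$ of $k$ anchors has $|\lambda'd'_J|\ge B^{-k}/2$. Hence
for any set $I$ of $k-1$ anchors, the ratio $r_I=d_I/(\lambda'd'_I)$ is
bounded by $C$. If a cell $j$ lies in a round not used by $I$, the
hypothesis for $I\cup\{j\}$ gives
\begin{equation}\label{eq:ratio}
 |d'_j-r_Id_j|\le C\epsilon .
\end{equation}
Any two anchors lie outside a common $I$. So the ratios $d'_j/d_j$ at the
anchors are all within $C\epsilon$ of one number $r$, with $|r|\le C$. By
\eqref{eq:ratio}, so is every $r_I$. The round of any given cell is avoided
by some $I$, and therefore $\|d'-rd\|_\infty\le C\epsilon$. The hypothesis
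for $k$ anchors now gives $|\lambda'r^k-1|\le C\epsilon$. These two bounds
prove the claim.
\end{proof}

Now take $(q,\rho),(q',\rho')\in\Omega$ and $a,a'\in[-1,1]$, with the
notation \eqref{eq:sxy}. We write $\Delta$ for an unprimed quantity minus
its primed version. Since $\chi_3(q)a^2=x^2-2y$, the scalar versions of the
five cumulants are
\[
 K_0=\big(s,\ sx,\ s(x^2-2y),\ xy,\ y(x^2-2y)\big).
\]

\begin{lemma}\label{lem:scalar}
Suppose $R:=|a|\ge|a'|$, and put $\epsilon=\|\Delta L\|_\infty$. Then:
\begin{enumerate}[label=(\alph*)]
\item $\epsilon\le C\|\Delta K_0\|_\infty$.
\item $(R^3+|\rho|R)\,|\Delta x|+(R^2+|\rho|R)\,|\Delta y|\le C\epsilon$.
\item If $aa'\ge0$, then $(R^3+|\rho|R^2)\,|\Delta h|\le C\epsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume $R>0$.

(a) The identity $\Delta(sx^2)=(x+x')\Delta(sx)-xx'\Delta s$ bounds
$\Delta(sx^2)$. The third coordinate of $K_0$ then bounds $\Delta(sy)$.
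For $\Delta(y^2)$, use
\[
 xx'\Delta y+2\Delta(y^2)=(x+x')\Delta(xy)-\Delta\big(y(x^2-2y)\big).
\]
If $xx'\ge0$, the two terms on the left have the same sign. If $xx'<0$,
then $|xx'\Delta y|\le|x|y+|x'|y'=|\Delta(xy)|$. In both cases
$|\Delta(y^2)|\le C\|\Delta K_0\|_\infty$.

(b) We have $y\ge cR^2$ and $(y+y')|\Delta y|\le\epsilon$, so
$R^2|\Delta y|\le C\epsilon$. From $y\Delta x=\Delta(xy)-x'\Delta y$ and
$|x'|\le R$ we get $R^3|\Delta x|\le C\epsilon$. Finally, $|s|=|\rho|R$,
$s\Delta x=\Delta(sx)-x'\Delta s$ and $s\Delta y=\Delta(sy)-y'\Delta s$.

(c) If $aa'\ge0$, then
$R|\Delta a|\le|\Delta(a^2)|\le2R|\Delta x|+4|\Delta y|$. Since
$h=(x+a)/2$, this gives $|\Delta h|\le2|\Delta x|+2|\Delta y|/R$. Now
apply (b).
\end{proof}

Each coordinate of $L$ is homogeneous in $a$ of degree at least one.
Scaling $(a,a')$, and separately taking $(a,a')=(\epsilon,0)$, shows that
for any nonempty $\Pi$
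\begin{equation}\label{eq:scale}
 \omega_\Pi(\lambda\epsilon)\le\lambda\,\omega_\Pi(\epsilon)
 \quad(\lambda\ge1),\qquad
 \omega_\Pi(\epsilon)\ge\epsilon/B\quad(\epsilon\le1).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:minimax}(a) and (b)}\label{app:upper}

\paragraph{Step 1: Summaries.}
For $|J|\le4$, units enter $S_J$ independently with a common probability
$p_J\ge B^{-4}$. Each $V\in\{1,P,z,zP\}$ has $\avg{V^2}{[N]}\le1$, so
\[
 \frac1N\sum_{i\in S_J}V_i=p_J\avg{V}{[N]}+O_P(N^{-1/2}).
\]
Hence $|S_J|\ge cN$ with probability at least $1-C/N$, and on this event
$\avg{z^2}{S_J}\le C$. Moreover, $q^{S_J}-q$ and $\rho^{S_J}-\rho$ are
$O_P(N^{-1/2})$. Theorem~\ref{thm:ese} now gives
\[
 \epsilon:=\|\hat K-K(q,\rho,d)\|_\infty=O_P(N^{-1/2}),\qquad
 \|\bar Y-X\theta(q)\|=O_P(N^{-1/2}).
\]
Averaging the cell means of round $t$ gives
$\hat\nu_t-\nu_t=O_P(N^{-1/2})$. For $t=0$ this follows from Chebyshev's
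inequality. Thus $\|\hat X-X\|=O_P(N^{-1/2})$.

\paragraph{Step 2: Type gaps.}
The true parameter lies in $\Pi\times\mathcal D$, so
$\|K(\hat q,\hat\rho,\hat d)-K(q,\rho,d)\|_\infty\le2\epsilon$. Apply
Lemma~\ref{lem:complete} to each of the five families of cumulants, and
then Lemma~\ref{lem:scalar}(a). For $\|u\|_1\le1/B$, both $u^\top d$ and
$u^\top\hat d$ lie in $[-1,1]$, and we obtain
\begin{equation}\label{eq:Lclose}
 \|L(\hat q,\hat\rho,u^\top\hat d)-L(q,\rho,u^\top d)\|_\infty\le C\epsilon .
\end{equation}
Let $\mathbf 1_j$ be the coordinate vector of cell $j$. Taking
$u=\mathbf 1_j/B$ and using \eqref{eq:scale},
\[
 \mathcal E:=(1-\hat q)\hat d-(1-q)d\quad\text{satisfies}\quad
 \|\mathcal E\|_\infty\le B\,\omega_\Pi(C\epsilon)
 =O_P\big(\omega_\Pi(N^{-1/2})\big).
\]

\paragraph{Step 3: Counterfactuals.}
With probability tending to one uniformly, the fifth singular value of
$\hat X$ is at least $1/(2B)$. Hence
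$\hat\theta-\theta(q)=O_P(N^{-1/2})$. Since $X\theta_H=X\theta(q)+(1-q)d$,
on the same event
\[
 \hat\theta_H-\theta_H=\hat X^+\big[\bar Y-X\theta(q)+\mathcal E
 +(X-\hat X)\theta_H\big].
\]
Each $\hat\nu^w_t$ is a fixed polynomial in $(\hat\theta,\hat\nu_0)$, so
$\hat\nu_t^w-\nu_t^w=O_P(N^{-1/2})$. It follows that
$\hat\psi_t-\psi_t=O_P(N^{-1/2}+\|\mathcal E\|_\infty)$. Together with
\eqref{eq:scale}, this proves (a).

\paragraph{Step 4: Separated types.}
Under the hypotheses of (b), choose $j_0$ with $|d_{j_0}|=\|d\|_\infty$.
For a cell $j$, put $u=(2\cdot\mathbf 1_{j_0}+\mathbf 1_j)/(3B)$, so that
$|u^\top d|\ge1/(3B^2)$. If $(u^\top d)(u^\top\hat d)\ge0$, then
\eqref{eq:Lclose} and Lemma~\ref{lem:scalar}(c) give
$|u^\top\mathcal E|\le C\epsilon$. Otherwise the condition on $\Pi$ forces
the two values of $s$, or the two values of $xy$, to have opposite signs,
with the true value at least $c$ in modulus. Then \eqref{eq:Lclose} gives
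$\epsilon\ge c$, and again $|u^\top\mathcal E|\le2\le C\epsilon$. Taking
first $j=j_0$ and then arbitrary $j$ yields
$\|\mathcal E\|_\infty\le C\epsilon$. Step 3 completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:minimax}(c)}

\paragraph{Step 1: A family of models.}
For $(q,\rho)\in\Pi^*$ and $|a|\le1/4$, take $P_i=q+\rho z_i$ and
\[
 \alpha=1,\quad \mu_H=1+(1-q)a,\quad \mu_A=1-qa,\quad \sigma^2=1-y .
\]
Let $e_t^i\sim\mathcal N(0,1+y\pi_t(1-\pi_t))$, independently of everything
else. Set all other coefficients, the matrices $M_{u,t}$, and $Y_0$ to
zero. Then
\[
 \nu_t=\pi_t,\qquad d_{t,w}=a\pi_t,\qquad \psi_t=1+h .
\]
As the design is rich, these models belong to $\mathcal M(\Pi)$ once $B$
exceeds a constant $B_0$ that depends only on the design.

\paragraph{Step 2: Reduction to row sums.}
The matrix $\mathsf A_t$ does not depend on $t$. Its $i$-th row sum is
$1+Z_i$, where the $Z_i$ are independent and
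\[
 Z_i\mid U_i\sim\mathcal N\big(a(U_i-q),\,1-y\big).
\]
With $\bar W_t=\avg{W_t}{[N]}$, we have
\[
 Y_t^i=(1+Z_i)\bar W_t+E_t^i,\qquad
 E_t^i=\frac{\sigma}{\sqrt N}\sum_lG^{il}(W_t^l-\bar W_t)+e_t^i .
\]
Let $\hat V$ be the $T\times T$ empirical covariance matrix of the
treatments, and $V=\mathrm{diag}(\pi_t(1-\pi_t))$. Centered treatment
vectors are orthogonal to the all-ones vector. So, given $W$, the vectors
$E^i$ are independent of $Z$ and are i.i.d.\ centered Gaussians with
covariance
\[
 \Sigma=I+(1-y)\hat V+yV\succeq I .
\]

Consider two models of the family, labeled so that $|a|\ge|a'|$, and put
$\epsilon=\|\Delta L\|_\infty$. For covariances bounded below by $I$, the
Kullback--Leibler divergence between centered Gaussians is at most
$\|\Delta\Sigma\|_F^2$. Here $\Delta\Sigma=(V-\hat V)\Delta y$,
$\E\|V-\hat V\|_F^2\le C/N$, and
$(\Delta y)^2\le|\Delta(y^2)|\le\epsilon$. The data are the same function
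of $(W,Z,E)$ in both models. The divergence between their two laws
therefore satisfies
\begin{equation}\label{eq:KL}
 \mathrm{KL}\le C\epsilon+\sum_i\int\frac{(p_i-p_i')^2}{p_i'},
\end{equation}
where $p_i,p_i'$ are the two densities of $Z_i$.

\paragraph{Step 3: Comparing densities.}
Let $\phi_r$ be the $\mathcal N(0,r)$ density, extended to complex
arguments. The two values $(1-q)a$ and $-qa$ of $a(U_i-q)$ are the roots of
$\zeta^2-x\zeta-y$, and
\[
 \frac{P_i}{\zeta-(1-q)a}+\frac{1-P_i}{\zeta+qa}
 =\frac{\zeta-x+z_is}{\zeta^2-x\zeta-y}.
\]
Cauchy's formula gives $p_i=F_0+z_isF_1$, where
\begin{align*}
 F_0(u;x,y)&=\frac1{2\pi\mathrm i}\oint_{|\zeta|=1}
 \frac{(\zeta-x)\,\phi_{1-y}(u-\zeta)}{\zeta^2-x\zeta-y}\,d\zeta,\\
 F_1(u;x,y)&=\frac1{2\pi\mathrm i}\oint_{|\zeta|=1}
 \frac{\phi_{1-y}(u-\zeta)}{\zeta^2-x\zeta-y}\,d\zeta .
\end{align*}
On the rectangle $|x|\le1/4$, $0\le y\le1/16$, the denominator has modulus
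at least $1/2$, and $|\phi_{1-y}(u-\zeta)|\le Ce^{-u^2/2+|u|}$.
Differentiating in $y$ adds only polynomial factors in $u$. So $F_0$, $F_1$
and their derivatives in $(x,y)$ of order at most three are bounded there
by $Ce^{-u^2/3}$.

Cauchy's formula also gives $F_0(u;x,0)=\phi_1(u)$ and
\[
 \partial_yF_0(u;0,0)=-\tfrac12\phi_1''(u)
 +\frac1{2\pi\mathrm i}\oint_{|\zeta|=1}
 \frac{\phi_1(u-\zeta)}{\zeta^3}\,d\zeta=0 .
\]
By Taylor's formula, $F_0=\phi_1+xyF_2+y^2F_3$ with
\[
 F_2=\int_0^1(\partial_x\partial_yF_0)(u;rx,0)\,dr,\qquad
 F_3=\int_0^1(1-r)(\partial_y^2F_0)(u;x,ry)\,dr .
\]
Each of $F_1,F_2,F_3$ is bounded, and Lipschitz in $(x,y)$, with constant
$Ce^{-u^2/3}$. Therefore
\begin{align*}
 |p_i(u)-p_i'(u)|
 &\le C(1+|z_i|)e^{-u^2/3}
 \Big[\epsilon+(|s|+|xy|+y^2)(|\Delta x|+|\Delta y|)\Big]\\
 &\le C(1+|z_i|)e^{-u^2/3}\epsilon .
\end{align*}
The last step uses $|s|+|xy|+y^2\le|\rho a|+|a|^3$ and
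Lemma~\ref{lem:scalar}(b). Since $p_i'(u)\ge ce^{-3u^2/5}$ and
$\sum_iz_i^2\le N$, inequality \eqref{eq:KL} becomes
\[
 \mathrm{KL}\le C(\epsilon+N\epsilon^2).
\]

\paragraph{Step 4: Testing.}
The set $\Pi^*$ is compact, so some pair of triples attains
$\omega_{\Pi^*}(N^{-1/2})$. Multiply its $a$ and $a'$ by a constant
$c_0\le1/4$. Then $\epsilon\le c_0N^{-1/2}$, and the two values of $\psi_t$
differ by $c_0\omega_{\Pi^*}(N^{-1/2})$. For small $c_0$ we have
$\mathrm{KL}\le1/2$, so the total variation distance is at most $1/2$ by
Pinsker's inequality. Under one of the two models, any estimator thus errs
by at least half this difference with probability at least $1/4$. \qed

\subsection{Proof of Theorem~\ref{thm:rates}}

Put $\epsilon=N^{-1/2}$. For the upper bounds, consider two triples
$(q,\rho,a)$ and $(q',\rho',a')$ with $\|\Delta L\|_\infty\le\epsilon$ and
$R=|a|\ge|a'|$. We always have $|\Delta h|\le2R$. For the lower bounds, we
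exhibit triples with $(q,\rho),(q',\rho')\in\Pi^*$ and take $a>0$ as large
as the constraints allow. We treat (iii) before (ii).

\paragraph{Case (i).}
The coordinates $s$ and $xy$ give $\sqrt v\,|\Delta a|\le\epsilon$ and
$b\,|\Delta(a^3)|\le C\epsilon$. Since $|\Delta h|\le|\Delta a|$ and
$|\Delta a|^3\le4|\Delta(a^3)|$, the upper bound follows. Conversely,
$\Pi^*=\Pi$, and $a'=-a$ gives
$\|\Delta L\|_\infty\le2\sqrt v\,a+ba^3$ and $|\Delta h|\ge2a/B$.

\paragraph{Case (iii).}
If $aa'<0$, then $\rho_0R\le|\Delta s|\le\epsilon$. Otherwise
Lemma~\ref{lem:scalar}(c) applies. In both cases,
\begin{equation}\label{eq:assoc}
 |\Delta h|\le\frac{2\epsilon}{\rho_0}
 +C\min\Big\{R,\ \frac{\epsilon}{R^3+\rho_0R^2}\Big\}.
\end{equation}
The minimum is at most $\min\{\epsilon^{1/4},(\epsilon/\rho_0)^{1/3}\}$,
which proves the upper bound.

The triples $(\frac12,\rho_0,\pm a)$ have
$\|\Delta L\|_\infty\le2\rho_0a$ and $|\Delta h|=a$. They give the lower
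bound $c\min\{1,\epsilon/\rho_0\}$. The triples $(\frac12,\rho_0,2a)$ and
$(\frac12,2\rho_0,a)$ have $\|\Delta L\|_\infty\le2\rho_0a^3+a^4$ and
$|\Delta h|=a/2$. They give
$c\min\{\epsilon^{1/4},(\epsilon/\rho_0)^{1/3}\}$. The condition on
$\rho_0$ places these pairs $(q,\rho)$ in $\Pi^*$.

\paragraph{Case (ii).}
Here $\rho,\rho'\ge\sqrt v/2\ge c$ and $|\Delta q|,|\Delta\rho|\le2\eta$.
From $\rho\,\Delta a=\Delta s-a'\Delta\rho$ we get
$|\Delta h|\le C(\epsilon+\eta R)$. The argument for \eqref{eq:assoc}, with
$\rho_0=\sqrt v/2$, gives $|\Delta h|\le C\epsilon/R^2$. Since
$\min\{\eta R,\epsilon/R^2\}\le\eta^{2/3}\epsilon^{1/3}$, the upper bound
follows.

For $\eta\le\epsilon$, the lower bound follows from \eqref{eq:scale}. For
$\eta>\epsilon$, compare
\[
 \Big(\tfrac12+(1-\eta)(\bar Q-\tfrac12),\ (1-\eta)\sqrt v,\ a\Big)
 \quad\text{and}\quad\big(\bar Q,\ \sqrt v,\ (1-\eta)a\big).
\]
These are realized by $P_i=\frac12+(1-\eta)(Q_i-\frac12)$ and $P_i=Q_i$,
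which differ by at most $\eta/2$. They have the same $s$ and $x$, and
$|\Delta y|=|\Delta(a^2)|/4\le\eta a^2/2$. Hence
$\|\Delta L\|_\infty\le\eta a^3$ and $|\Delta h|=\eta a/2$. Take
$a=(\epsilon/\eta)^{1/3}$.

\paragraph{Case (iv).}
If $aa'\ge0$, Lemma~\ref{lem:scalar}(c) gives
$|\Delta h|\le C\min\{R,\epsilon/R^3\}\le C\epsilon^{1/4}$. If $aa'<0$,
then $xy$ and $x'y'$ have opposite signs, so $bR^3\le C\epsilon$. This
proves the upper bound.

Here $\Pi^*=\Pi$. The triples $(\frac12+b,0,\pm a)$ give the lower bound
$c\min\{1,(\epsilon/b)^{1/3}\}$, as in case (i). The triples
$(\frac58,0,a)$ and $(\frac34,0,(5/8)^{1/3}a)$ both have $xy=-15a^3/256$.
They satisfy $\|\Delta L\|_\infty\le a^4$ and $|\Delta h|\ge a/8$, which
gives the lower bound $c\epsilon^{1/4}$. \qed

\end{document}
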